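# Design-based consistency of data driven inverse distance weighting from one moment inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fattorini et al. (2023) showed that inverse distance weighting remains design-consistent when its smoothing parameter is selected from the data, provided the selected value stays above a constant larger than 2. Their argument bounds the weight of distant observations and then relies on the proofs of three earlier papers. This paper gives a short self-contained proof. Chebyshev's sum inequality bounds a moment of the interpolation weights by a harmonic mean that does not involve the selected parameter. For a bounded survey variable, consistency follows wherever the variable is continuous and this harmonic mean vanishes in probability. One argument gives the pointwise and the uniform result for continuous populations, populations of shrinking areas and populations of units. The condition on the harmonic mean is also necessary for consistency over all continuous surfaces. Finally, the default value 2 is shown to be admissible if the share of the sample falling in each small disc is asymptotically at least proportional to its size.

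**Keywords** Chebyshev's sum inequality · Inverse distance weighting · Pointwise and uniform consistency · Spatial sampling

## 1 Introduction

Maps of forest, soil and climate attributes are usually drawn from measurements taken at a limited number of sites. A popular tool is inverse distance weighting (IDW), due to Shepard (1968), which averages the measurements with weights proportional to the distance raised to the power $-\alpha$. In practice, the smoothing parameter $\alpha$ is either left at the software default of 2 or tuned by cross-validation. In the second case it depends on the very sample being interpolated.

In the design-based approach the surface is fixed and only the sample is random. For fixed $\alpha>2$, consistency was established by Fattorini et al. (2018a) for continuous populations, by Fattorini et al. (2018b) for populations of areas and by Fattorini et al. (2019) for populations of units. The nearest neighbour case $\alpha=\infty$ was treated by Fattorini et al. (2021). The main theorem of Fattorini et al. (2023) extends these results to any data driven $\widehat\alpha$ exceeding a constant $\alpha_0>2$. Their Proposition 1 bounds the expected weight of the observations beyond a radius $\delta$, by introducing a second radius and splitting the sample space. That step is brief, but the passage from it to consistency is delegated to the three earlier papers. No later simplification is known to the writer.

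The aim here is to replace this whole chain by one deterministic inequality and one averaging step. The tools are classical. The inequality is a case of Chebyshev's sum inequality (Hardy et al. 1952, Sect. 2.17). Controlling a positive operator by a moment of its weights, and testing it on powers of the distance, are ideas of Korovkin (1960) and Shisha and Mond (1968). Convergence with a fixed exponent equal to the dimension is also known in other settings: see Farwig (1986) for deterministic nodes, and Devroye et al. (1998) and Mitra and Sire (2021) for independent observations. The contribution lies in using these tools to treat all exponents, population types and designs together. The bootstrap bound in Fattorini et al. (2023) is a separate result and is not considered.

Section 2 fixes the notation and Sect. 3 presents the inequality. Section 4 deals with consistency, Sect. 5 with the value $\alpha=2$, and Sect. 6 concludes. Appendix A contains the complete proof of the main theorem. Appendices B and C contain the converse and the extension to $\alpha=2$.

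## 2 Notation and setting

Let $A\subset\mathbb R^2$ be a compact study region, $\lambda$ the Lebesgue measure, $D(p,r)$ the closed disc with centre $p$ and radius $r$, and $I(\cdot)$ the indicator of an event. Limits are taken along a sequence of surveys indexed by $k$, and the index is omitted.

The population $B$ is divided into *cells*.

- For a continuous population, $B=A$ and the cells are its points.
- For a population of areas, $B=A$ and the cells are $N$ areas of positive size with distinct centroids.
- For a population of units, $B$ is a set of $N$ points of $A$ and the cells are these points.

Let $V$ be the union of the sets $B$ along the sequence, and let $y:V\to[0,L]$ be a fixed measurable function. For $p\in B$, denote by $c(p)$ the centroid of the cell containing $p$ and by $f(p)$ the average of $y$ over that cell. Thus $c(p)=p$ and $f(p)=y(p)$ when cells are points. The largest cell diameter $\varepsilon$ is either zero or, for areas, assumed to tend to zero. A centroid lies in the closed convex hull of its cell, so it is within $\varepsilon$ of every point of the cell.

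The design selects $n$ cells, with centroids $P_1,\dots,P_n$ and values of $f$ equal to $y_1,\dots,y_n$. The size $n$ may be random and tends to infinity in probability. The empty sample then has vanishing probability and is disregarded, since errors never exceed $L$. For a given $p\in B$, write

$$d_i=\|P_i-c(p)\|,\qquad R(p)=\min_i d_i .$$

Pointwise and uniform statements are handled together by fixing a target set $S\subset V$ and putting

$$\omega_S(\delta)=\sup\{|y(q)-y(p)|:\ p\in S,\ q\in V,\ \|q-p\|\le\delta\}.$$

The smoothness condition is

$$\lim_{\delta\to0}\omega_S(\delta)=0. \tag{1}$$

For $S=\{p\}$ this is continuity at $p$, and for $S=V$ it is uniform continuity. For any nonnegative quantity $G(p)$, the symbol $G(S)$ stands for $\sup_{p\in S\cap B}G(p)$, with $\sup\emptyset=0$.

## 3 The IDW interpolator and its distance moments

If $R(p)=0$, the cell of $p$ is sampled and $\widehat f_\alpha(p)=f(p)$. Otherwise

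$$\widehat f_\alpha(p)=\sum_{i=1}^n w_i(p,\alpha)\,y_i,\qquad w_i(p,\alpha)=\frac{d_i^{-\alpha}}{\sum_{l=1}^n d_l^{-\alpha}} .$$

The weights for $\alpha=\infty$ are the limits as $\alpha\to\infty$, and they give the nearest neighbour interpolator.

For $\beta>0$, consider the harmonic mean of $d_1^\beta,\dots,d_n^\beta$,

$$H_\beta(p)=\frac{n}{\sum_{i=1}^n d_i^{-\beta}},$$

with $H_\beta(p)=0$ if $R(p)=0$. Proposition 1 in Appendix A states that, for every sample with $R(p)>0$ and every $\alpha\in[\beta,\infty]$,

$$\sum_{i=1}^n w_i(p,\alpha)\,d_i^{\beta}\ \le\ H_\beta(p)\ \le\ nR(p)^\beta. \tag{2}$$

The two bounds do not contain $\alpha$, so the way in which $\alpha$ is selected plays no role.

## 4 Consistency under data driven choice of the smoothing parameter

Define the worst error over all admissible parameters,

$$e_\beta(p)=\sup_{\beta\le\alpha\le\infty}|\widehat f_\alpha(p)-f(p)| .$$

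It dominates the error of $\widehat f_{\widehat\alpha}(p)$ for any rule with $\widehat\alpha\ge\beta$, cross-validation included. The main result, Proposition 2 in Appendix A, is that (1) and

$$H_\beta(S)\to0\quad\text{in probability} \tag{3}$$

imply $\mathrm E\{e_\beta(S)\}\to0$. Errors are bounded, so bias and mean squared error vanish too. By dominated convergence, the mean squared error integrated over $A$ vanishes if the pointwise conditions hold almost everywhere.

For $\beta>2$, condition (3) follows at once from the spatial balance condition

$$\sqrt n\,R(S)\ \text{ is bounded in probability}. \tag{4}$$

Taking $\beta=\alpha_0$ gives the theorem of Fattorini et al. (2023). Both inequalities of their Proposition 1 are also recovered in Appendix A.

To apply the result to specific schemes, a mild geometric condition is sometimes needed, namely that for some $\kappa,r_0>0$

$$\lambda\{A\cap D(p,r)\}\ge\kappa r^2,\qquad 0<r\le r_0. \tag{5}$$

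It holds at every interior point of $A$, and with common constants at all points of a polygon. Proposition 3 verifies (4) in the following cases, where $C$ is a constant.

**(a)** $S=V$, and $B$ is divided into strata of cells, each having diameter at most $Cn^{-1/2}$ and containing a sampled cell. With strata of this diameter, the case covers tessellation stratified sampling (TSS), systematic grid sampling (SGS), one-per-stratum stratified sampling (OPSS), systematic sampling (SYS) and stratified sampling of units.

**(b)** $S=\{p\}$, condition (5) holds at $p$, and the $P_i$ are independent and uniform on $A$ (uniform random sampling, URS).

**(c)** $S=\{p\}$ and the population is finite. Cells are drawn by simple random sampling without replacement (SRSWOR), by stratified SRSWOR, or independently as in 3P sampling, with inclusion probabilities at least $\pi_0>0$. The number $m(p,t)$ of centroids within $tN^{-1/2}$ of $c(p)$ satisfies

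$$\lim_{t\to\infty}\liminf_{k\to\infty}m(p,t)=\infty. \tag{6}$$

For areas, (6) is automatic if (5) holds at $p$ and $\varepsilon\le CN^{-1/2}$.

No generality is lost by working with (3). Proposition 4 in Appendix B shows that (3) is necessary for $\widehat f_\beta$ to be consistent on $S$ for all continuous surfaces. Hence any conditions on designs and populations that guarantee consistency for the fixed parameter $\beta$, such as those of Fattorini et al. (2018a, b, 2019), imply (3).

## 5 The default value of the smoothing parameter

Fattorini et al. (2023) include $\alpha=2$ in their simulations, while noting that their theory does not cover it. Inequality (2) does cover it, because $d^{-2}$ is not integrable near the origin of the plane.

Let $F(p,r)$ be the fraction of the $P_i$ lying in $D(p,r)$. Suppose that there are $\gamma,r_0>0$ such that

$$\Pr\{F(p,r)\ge\gamma r^2\}\to1\qquad\text{for each fixed }p\in S\text{ and }0<r\le r_0. \tag{7}$$

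Proposition 5 in Appendix C shows that (3) then holds with $\beta=2$. Under (1) and (7), therefore, any rule with $\widehat\alpha\ge2$ is consistent, uniformly on $S$.

Condition (7) concerns only discs of fixed size and is easy to check. Assume that (5) holds on $S$ with common constants. For units, assume instead that the fraction of the population in $D(p,r)$ has lower limit at least $\kappa r^2$ for all $p\in S$ and $0<r\le r_0$. Proposition 6 then gives (7) under

**(d)** URS;

**(e)** selection of one point or area from each of $n$ strata of $A$ having equal size and largest diameter tending to zero, as in TSS, SGS, OPSS and SYS;

**(f)** for units or equal-sized areas, SRSWOR, or else stratified SRSWOR or independent selection with inclusion probabilities at least $\pi_0>0$.

The threshold 2 cannot be lowered. Take URS on the unit square, $0<\beta<2$ and $y(q)=\|q-p\|^\beta$. Then $f(p)=0$, whereas by the law of large numbers

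$$\widehat f_\beta(p)=H_\beta(p)\to 1/\mathrm E\big(\|P_1-p\|^{-\beta}\big)>0$$

in probability.

## 6 Conclusions

The consistency of data driven IDW interpolation rests on one fact: raising the smoothing parameter above $\beta$ cannot push the weighted mean of the $d_i^\beta$ above their harmonic mean. The resulting proof needs no second radius, no splitting of the sample space and no earlier consistency theorem. It also needs no separate treatment of uniform convergence or of the three population types. For practice, it shows that under (1) and (7) a cross-validation search may range over the whole interval $[2,\infty]$.

## Appendix A

**Proposition 1** *If $R(p)>0$ and $0<\beta\le\alpha\le\infty$, then (2) holds. The first inequality is an equality for $\alpha=\beta$.*

*Proof* For finite $\alpha$, both $d^{\beta-\alpha}$ and $d^{-\beta}$ are non-increasing in $d$. Hence

$$0\le\frac12\sum_{i,l}\big(d_i^{\beta-\alpha}-d_l^{\beta-\alpha}\big)\big(d_i^{-\beta}-d_l^{-\beta}\big)=n\sum_i d_i^{-\alpha}-\sum_i d_i^{\beta-\alpha}\sum_l d_l^{-\beta},$$

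with equality if $\alpha=\beta$. Dividing by $\sum_i d_i^{-\alpha}\sum_l d_l^{-\beta}$ gives the first inequality, and $\alpha=\infty$ follows in the limit. The second inequality is $\sum_i d_i^{-\beta}\ge R(p)^{-\beta}$. □

**Proposition 2** *Let $\beta>0$. Under (1) and (3), $\mathrm E\{e_\beta(S)\}\to0$. If $\beta>2$, then (4) implies (3).*

*Proof* Fix $\delta>0$ and $p\in S\cap B$. If $d_i\le\delta$, both the $i$-th sampled cell and the cell of $p$ lie within $\delta+2\varepsilon$ of $p$. If $d_i>\delta$, then $|y_i-f(p)|\le L\le L(d_i/\delta)^\beta$. In either case,

$$|y_i-f(p)|\le 2\omega_S(\delta+2\varepsilon)+L\,(d_i/\delta)^\beta .$$

Average with the weights $w_i(p,\alpha)$ and apply (2). The error is zero when $R(p)=0$ and never exceeds $L$, so

$$e_\beta(S)\le 2\omega_S(\delta+2\varepsilon)+L\min\{1,\ \delta^{-\beta}H_\beta(S)\}. \tag{8}$$

By (3) and bounded convergence, $\limsup_k\mathrm E\{e_\beta(S)\}\le2\omega_S(2\delta)$, which tends to zero with $\delta$ by (1). Finally, (2) gives $H_\beta(S)\le n^{1-\beta/2}\{\sqrt nR(S)\}^\beta$, which proves the last claim. □

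**Remark 1** The variables $H_\beta(S)$ and $R(S)$ are measurable, being suprema of continuous functions of $c(p)$ over a fixed set. The right side of (8) is therefore measurable, and if $e_\beta(S)$ is not, its expectation may be read as an outer expectation.

**Remark 2** Let $n$ be fixed and $\widehat\alpha\ge\alpha_0$. Let $T(p)=\sum_{i:\,d_i>\delta}w_i(p,\widehat\alpha)$, with $T(p)=0$ if $R(p)=0$. Markov's inequality and (2) give, for any $\delta'>0$,

$$T(S)\le\min\big\{1,\ n\,(R(S)/\delta)^{\alpha_0}\big\}\le n(\delta'/\delta)^{\alpha_0}+I\{R(S)>\delta'\}.$$

Taking expectations, with $S$ a point or a countable set, yields inequalities (A1) and (A2) of Fattorini et al. (2023). They are not needed for Proposition 2.

**Proposition 3** *Condition (4) holds in cases (a), (b) and (c). For areas, (6) holds if (5) holds at $p$ and $\varepsilon\le CN^{-1/2}$.*

*Proof* In case (a), $c(p)$ and some $P_i$ lie in the closed convex hull of the same stratum, so $\sqrt nR(V)\le C$.

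In case (b), for each $t>0$ and all large $n$,

$$\Pr\{\sqrt nR(p)>t\}\le\Big(1-\frac{\kappa t^2}{n\lambda(A)}\Big)^n\le e^{-\kappa t^2/\lambda(A)} .$$

In case (c), any $m$ given cells are all missed with probability at most $(1-\pi_0)^m$. This is clear for independent selection. Under SRSWOR, the successive conditional probabilities of a miss are $(N-n-l)/(N-l)\le1-n/N$, and under stratification the strata are sampled independently. Since $n\le N$,

$$\Pr\{\sqrt nR(p)>t\}\le(1-\pi_0)^{m(p,t)},$$

and (4) follows from (6).

For the last claim, let $t>2C$. Each area has size at most $\varepsilon^2\le C^2/N$. By (5), for large $k$ at least $\kappa(t-2C)^2/C^2$ areas meet $D(p,(t-2C)N^{-1/2})$. Their centroids lie within $tN^{-1/2}$ of $c(p)$. □

## Appendix B

**Proposition 4** *Fix $\beta>0$, $S$ and the sequence of populations and designs. If $\sup_{p\in S\cap B}|\widehat f_\beta(p)-f(p)|\to0$ in probability for every nonnegative continuous $y$ on $A$, then (3) holds.*

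*Proof* Let $\rho$ be the modulus of continuity of $u\mapsto u^\beta$ on $[0,\operatorname{diam}A]$. Fix $\eta>0$ and a finite set $Z\subset A$ such that every point of $A$ is within $\eta$ of $Z$. A superscript $z$ refers to the surface $y^z(q)=\|q-z\|^\beta$.

Given $p\in S\cap B$ with $R(p)>0$, choose $z\in Z$ within $\eta$ of $p$. For $q$ in the $i$-th sampled cell, $\|q-z\|$ differs from $d_i$ by at most $\eta+2\varepsilon$. Hence $d_i^\beta\le y_i^z+\rho(\eta+2\varepsilon)$. Also $f^z(p)\le\rho(\eta+2\varepsilon)$, because the cell of $p$ lies within $\eta+\varepsilon$ of $z$. The equality case of Proposition 1 now gives

$$H_\beta(S)\le\max_{z\in Z}\ \sup_{p\in S\cap B}|\widehat f^{\,z}_\beta(p)-f^z(p)|+2\rho(\eta+2\varepsilon).$$

The maximum of finitely many terms tends to zero in probability. Since $\varepsilon\to0$ and $\eta$ is arbitrary, (3) follows. □

## Appendix C

**Proposition 5** *Under (7), $H_2(S)\to0$ in probability.*

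*Proof* Fix $r\le r_0$ and a finite subset of $S$ such that every point of $S$ is within $r/4$ of it. Once $\varepsilon\le r/4$, each disc $D(c(p),r)$ with $p\in S\cap B$ contains a disc of radius $r/2$ centred in this subset. By (7), with probability tending to one,

$$\frac1n\sum_i I(d_i\le r)\ge\frac{\gamma r^2}{4}\qquad\text{for all }p\in S\cap B .$$

Fix $J$ and apply this to the radii $r_j=2^{-j}r_0$, $j=1,\dots,J$. Summing a geometric series shows that $\sum_j r_j^{-2}I(d\le r_j)\le\frac43d^{-2}$ for every $d>0$. Therefore, with probability tending to one, all $p\in S\cap B$ with $R(p)>0$ satisfy

$$\frac1{H_2(p)}=\frac1n\sum_i d_i^{-2}\ge\frac34\sum_{j=1}^J r_j^{-2}\,\frac{\gamma r_j^2}{4}=\frac{3\gamma J}{16}.$$

Since $J$ is arbitrary, the result follows. □

**Proposition 6** *Under the assumptions on the region or on the units stated in Sect. 5, condition (7) holds in cases (d), (e) and (f).*

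*Proof* Fix $p\in S$ and $r\le r_0$. Case (d) follows from (5) and the law of large numbers.

In case (e), the strata meeting $D(p,r/2)$ eventually lie in $D(p,r)$, and so do their sampled centroids. By (5), there are at least $n\kappa r^2/\{4\lambda(A)\}$ such strata.

In case (f), the disc $D(p,r)$ eventually contains at least $\kappa'r^2N$ centroids, with $\kappa'>0$ not depending on $p$ or $r$. This follows from the assumption for units, and from the count just made for equal-sized areas. Let $X$ be the number of these centroids that are sampled. Its mean is at least $\kappa'r^2n$ under SRSWOR and at least $\pi_0\kappa'r^2N$ otherwise, so it diverges. The inclusion indicators are non-positively correlated, hence $\operatorname{Var}X\le\mathrm EX$ and

$$\Pr(X<\mathrm EX/2)\le4/\mathrm EX\to0 .$$

As $F(p,r)=X/n$ and $n\le N$, condition (7) follows. □
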